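# The Average Price of Never Exceeding the Budget in Bounded-Span Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Budgeted Markov Decision Process (BMDP) keeps the *expected* cost below an adjustable budget, so an individual run may still overspend. We determine how much reward must be given up for no run to overspend. We allow an arbitrary state space and several costs. We assume finitely many actions, one of them cost-free, and Lagrangian value functions of bounded span.

At a single budget, the price can be of order $\sqrt H$, where $H$ is the horizon. Averaged over any fixed cube of positive budgets per step, we prove that it is $O(\log^2H)$ with discounting and $O(\log^3H)$ with a finite horizon. No mixing, smoothness or non-degeneracy condition is needed. Both exponents are optimal: one three-action environment attains them on a whole interval of budgets. The policy uses only solutions of unconstrained problems and the costs that it observes. Errors in these solutions reduce its reward guarantee linearly and cannot make it overspend.

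## 1 Introduction

Safe Reinforcement Learning commonly separates a reward to be maximised from a cost to be limited. A Constrained MDP (Altman, 1999) fixes the limit in advance. A Budgeted MDP (Boutilier and Lu, 2016) makes it an input of the policy, and Carrara et al. (2019) brought this framework to continuous state spaces. In their motivating use-case, a player gathers gold while keeping casualties under an adjustable budget.

These frameworks limit only the mean of the cost. The player may well want more.

**Problem.** Find a policy that:

- accepts any initial state and budget;
- respects the budget on every run;
- earns almost as much as the best policy that respects it only in expectation.

Two examples show the obstacles. Let the state be a fair coin $s\in\{0,1\}$. Working yields reward $s$ and cost $s$, and idling yields nothing.

If the coin is tossed once and then frozen, a sure budget below $H/2$ loses about half of the reward. Some bound on the lasting advantage of one state over another is therefore needed.

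If the coin is tossed at every step, the sure budget $H/2$ loses order $\sqrt H$, because lucky runs can no longer use the budget left by unlucky ones. This loss occurs near a kink of the reward–cost frontier. Small losses are usually proved by assuming such points away. With continuous states, however, the frontier can be very irregular, and optimal policies can have strongly correlated costs.

A BMDP suggests another approach, since it treats the budget as a variable. Our first contribution shows that the price is polylogarithmic *on average over budgets*, given a cost-free action and a bound on the span of the Lagrangian values. Second, we show that approximate solutions of the unconstrained Lagrangian problems suffice to build the policy. Finally, we prove that our powers of the logarithm are exact. All proofs are in the Appendix.

## 2 Setting

The state space $\mathcal S$ is measurable, the action set $\mathcal A$ is finite, and $P$ is the transition kernel. The reward $r(s,a)\in[0,1]$ and the costs $c(s,a)\in[0,1]^d$ are measurable. Policies may be randomised and history-dependent. Vector inequalities are coordinatewise.

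We treat two criteria together:

- *discounted:* $\gamma<1$, $T=\infty$ and $H=1/(1-\gamma)$;
- *finite horizon:* $\gamma=1$ and $T=H$ is an integer.

The returns are $G_r=\sum_{t<T}\gamma^tr_t$ and $G_c=\sum_{t<T}\gamma^tc_t$. We write the budget as $Hx$, so that $x$ is a budget per step. Define

$$
V^{\rm exp}(s,x)=\sup\{\mathbb E_s^\pi G_r:\ \mathbb E_s^\pi G_c\le Hx\},\qquad
V^{\rm sure}(s,x)=\sup\{\mathbb E_s^\pi G_r:\ G_c\le Hx\text{ a.s.}\}.
$$

The *price of a sure budget* is $\Delta_H(x)=\sup_s\,[V^{\rm exp}(s,x)-V^{\rm sure}(s,x)]$.

For $\lambda\in\mathbb R_+^d$, let $V_{\lambda,t}$ be the optimal undiscounted $t$-step value for the scalar reward $r-\lambda\cdot c$.

**Assumption 1 (Idling).** Some action has zero cost in every state.

**Assumption 2 (Bounded span).** For some $D\ge1$ and all $\lambda,t,s,s'$,
$$|V_{\lambda,t}(s)-V_{\lambda,t}(s')|\le D(1+\|\lambda\|_1).$$

Assumption 2 holds in finite communicating MDPs of diameter $D$ (Jaksch et al., 2010). It also holds if any two transition laws overlap in mass at least $1/D$, and in deterministic systems where every state can reach every other within $D$ steps. It does not require any policy to mix.

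**Theorem 1 (Average price).** *Under Assumptions 1 and 2, fix $\zeta\in(0,1)$. On $[\zeta,1]^d$, the price $\Delta_H$ is bounded by a continuous function $\mathcal E$ such that, for every cube $\mathcal B\subseteq[\zeta,1]^d$ of side $\ell$,*

$$
\frac1{\ell^d}\int_{\mathcal B}\mathcal E(x)\,dx\le C\,\frac{d^2(D/\zeta+d)^2}{\ell}\,\log^p(2H).
$$

*Here $C$ is an absolute constant, $p=2$ with discounting, and $p=3$ with a finite horizon. In the latter case, $\Delta_H(x)=O\big(\log^3H\,(\log\log H)^2\big)$ for almost every fixed $x\in(0,1]^d$.*

Cubes are axis-parallel throughout. By Markov's inequality, the price is polylogarithmic for all but an arbitrarily small fixed fraction of the budgets.

**Theorem 2 (Sharpness).** *There are a constant $c_0>0$ and a BMDP with three actions and one cost, satisfying Assumptions 1 and 2 with $D=2$, such that under both criteria*
$$\Delta_H(x)\ge c_0\log^pH$$
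*for all sufficiently large $H$ and every $x\in[3/8,5/8]$.*

## 3 Dynamic Programming with Sure Budgets

### 3.1 Lagrangian solutions

Put $L=2/\zeta$, $\mathcal L=\{\lambda\ge0:\|\lambda\|_1\le L\}$ and $X=[0,2]^d$. Say that $x\in X$ *supports* a function $w:\mathcal L\to\mathbb R$ at $\lambda$ if $\lambda$ attains the minimum in

$$U_w(x)=\min_{\mu\in\mathcal L}\,[w(\mu)+\mu\cdot x].$$

Let $\mathcal C$ be the class of functions that are supported at every point of $\mathcal L$. Its members are convex, nonincreasing and 2-Lipschitz for $\|\cdot\|_1$. It is closed under convex combinations, bounded suprema and pointwise limits. For $w\in\mathcal C$, the formula above defines a concave function $U_w$ on all of $\mathbb R^d$.

**Definition 1 (Lagrangian solution).** Let $B\ge\max(d,L)+1$ and $\varepsilon\ge0$. A *$(B,\varepsilon)$-solution* consists of a gain $\Lambda\in\mathcal C$ with values in $[0,1]$, functions $h_{\lambda,t}:\mathcal S\to[-B,B]$, and decision rules $\pi_{\lambda,t}:\mathcal S\to\mathcal A$. They are measurable in $(\lambda,s)$. For all $\lambda\in\mathcal L$, $t\ge1$ and $s$, the quantity

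$$r(s,a)-\lambda\cdot c(s,a)+Ph_{\lambda,t-1}(s,a)-h_{\lambda,t}(s)-\Lambda(\lambda)$$

is at most $\varepsilon$ for every $a$, and at least $-\varepsilon$ for $a=\pi_{\lambda,t}(s)$.

**Proposition 1 (Exact solution).** *Under Assumptions 1 and 2, a $(B,0)$-solution exists with $B=3D/\zeta+d+1$.*

Fix a $(B,\varepsilon)$-solution. Its *frontier* is $F=U_\Lambda$. The gap between the frontier and its tangent of slope $\lambda$ is the convex function

$$\delta_\lambda(y)=\Lambda(\lambda)+\lambda\cdot y-F(y)\ge0.$$

If $w\le\Lambda$ and $x$ supports $w$ at $\lambda$, then $F(x)\ge U_w(x)$ gives

$$\delta_\lambda(x)\le\Lambda(\lambda)-w(\lambda).\tag{1}$$

### 3.2 Intuition

This subsection is only a guide to the proof. Under a policy optimal for $\lambda$, the predicted average cost of the next $k$ steps lies in the set $\{\delta_\lambda\lesssim1/k\}$. Costs can thus have long memory only in directions where the frontier is nearly flat.

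We encode the shapes of these sets, at all scales $k$, in the Hessian of one convex function $\Psi(\lambda)$. If $U$ is the value of the remaining budget, then the loss from cost fluctuations is governed by

$$\operatorname{tr}\big[\nabla^2\Psi(\nabla U)\,(-\nabla^2U)\big]=-\operatorname{div}\big[\nabla\Psi(\nabla U)\big].$$

The left side can be very large at some budgets. The right side is the divergence of a bounded field, so its average is small.

### 3.3 Potentials

For $k\ge1$ and $\lambda\in\mathbb R^d$, set

$$\Psi_k(\lambda)=\frac1k\log\int_Xe^{k(F(y)-\lambda\cdot y)}\,dy,\qquad S_k(\lambda)=\nabla^2\Psi_k(\lambda).$$

The normalised integrand is a log-concave density on $X$. Its mean is $-\nabla\Psi_k(\lambda)$ and its covariance is $S_k(\lambda)/k\succ0$. We write $\|z\|_S^2=z^\top Sz$.

**Lemma 2 (Shape of the frontier).** *For $\lambda\in\mathcal L$:*

*(a) For all $y,y'\in X$,*
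$$\|y-y'\|_{S_k(\lambda)^{-1}}\le\frac2{\sqrt k}\big(2B+k\delta_\lambda(y)+k\delta_\lambda(y')\big).$$

*(b) If $\|\theta\|_{S_k(\lambda)}\le1/(2\sqrt k)$, then $S_k(\lambda+\theta)\succeq S_k(\lambda)/4$.*

Fix an integer $J$ with $H<2^J$, and define

$$\Psi=\sum_{j=0}^{J-1}\Psi_{2^j},\qquad K=144B,\qquad A=392K^3dJ/B.$$

For the rest of this section, assume $\varepsilon\le1/128$ and let $n$ be a real number with $AJ\le n<2^J$.

**Definition 2 (Admissible potential).** A function $w\in\mathcal C$, with slack $g_w=\Lambda-w$, is *$n$-admissible* if:

1. $64(BL/n+\varepsilon)\le g_w\le2B$;
2. $w(Le_i)\le-1$ for every coordinate vector $e_i$;
3. $\nabla^2w\succeq\dfrac{A}{n\,g_w}\nabla^2\Psi$.

Condition 3 is understood along every segment of $\mathcal L$, as an inequality between second derivatives in the sense of distributions.

**Proposition 3 (The largest potential).** *The $n$-admissible functions form a nonempty convex set that grows with $n$. It has a pointwise largest element $w_n$. On every cube in $[\zeta,1]^d$ of side $\ell$, the function*
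$$E_n(x)=n\big(F(x)-U_{w_n}(x)-64\varepsilon\big)_+$$
*has average at most $64BL+4dAJ/\ell$.*

### 3.4 Phases

The policy keeps its multiplier fixed during a *phase*. A phase is specified by an $n$-admissible $w$, a multiplier $\lambda\in\mathcal L$, and planned costs $\bar c_0,\bar c_1,\ldots\in X$. The planned costs are fixed at the start and satisfy $\delta_\lambda(\bar c_t)\le g$, where $g=g_w(\lambda)$.

Let $m$ be the power of two with $32B\le mg<64B$. Condition 1 gives

$$1\le m\le n/L\le n/2,\qquad m\varepsilon\le B.\tag{2}$$

Counting time from the start of the phase, play $a_t=\pi_{\lambda,m-t}(s_t)$, and set

$$\Sigma=\sum_{k=1,2,4,\ldots,m}S_k(\lambda),\qquad N_t=\sum_{u<t}\gamma^u(c_u-\bar c_u).$$

The phase ends at the first time $\tau$ at which $\|N_\tau\|_{\Sigma^{-1}}>6K\sqrt{dJm}$, or at time $m$ if that comes first.

**Proposition 4 (Phases are long and lose little).** *From every initial state:*

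*(a) $\mathbb P(\tau=m)\ge1/2$, and $\|N_\tau\|_{\Sigma^{-1}}\le7K\sqrt{dJm}$.*

*(b) If $x$ supports $w$ at $\lambda$ and $\|z\|_{\Sigma^{-1}}\le14K\sqrt{dJm}/n$, then*
$$U_w(x+z)\ge w(\lambda)+\lambda\cdot(x+z)-B/n.$$

**Algorithm 1: Sure-budget policy, discounted case**

*Data:* a Lagrangian solution, the potential $w=w_H$, and a budget per step $x$.

Repeat:

1. Cap each coordinate of $x$ at 2.
2. If $U_w(x)\le0$, idle forever.
3. Let $\lambda$ minimise $w(\mu)+\mu\cdot x$ over $\mathcal L$. Run a phase whose planned costs all equal the current $x$.
4. After each step of the phase, update $x\leftarrow(x-c_t/H)/\gamma$.

The finite-horizon policy combines the potentials $w_{2^j}$ and is given in Appendix A.5. Both policies accept every state and budget, so the user can reset the remaining budget and restart at any time.

## 4 Reinforcement Learning with Sure Budgets

The policy depends on the model only through the Lagrangian solution, which may be learned. Theorem 1 comes from the case $\varepsilon=0$ of the following result.

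**Theorem 3 (Approximate solutions suffice).** *Under Assumption 1, every $(B,\varepsilon)$-solution yields a policy such that, for all $s$ and all $x\in[\zeta,1]^d$,*

$$G_c\le Hx\ \text{ on every run},\qquad \mathbb E_sG_r\ge V^{\rm exp}(s,x)-128\,\varepsilon H-\mathcal E(x).$$

*The function $\mathcal E\ge0$ is continuous. Its average on every cube in $[\zeta,1]^d$ of side $\ell$ is at most $Cd^2B^2\log^p(2H)/\ell$.*

**Corollary 4 (Learned scalar Q-functions).** *Consider the discounted criterion under Assumptions 1 and 2, and let $B\ge\max(d,L)+1$. Suppose that jointly measurable functions $\hat Q_\lambda$, $\lambda\in\mathcal L$, have sup-norm Bellman optimality residual at most $\eta$ for the rewards $r-\lambda\cdot c$. Suppose also that each $\max_a\hat Q_\lambda$ has span at most $B$. Then switching among their greedy policies and idling achieves the guarantee of Theorem 3 with $\varepsilon=3(\eta+B/H)$.*

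The learning term has order $\eta H$, as in the usual bound for an unconstrained greedy policy. No estimate of a cost value function is used.

## 5 A Hard Environment

The environment of Theorem 2 is a machine whose operating point is costly to change and whose consumption has long memory.

**States.** A state consists of an operating point $q$, a step size $u$, and disturbances $(Z^j)_{j\ge1}$, with

$$0\le u\le\tfrac18,\qquad |q-\tfrac12|\le\tfrac14-2u,\qquad |Z^j|\le3\cdot2^j.$$

One sequence of independent fair signs $\xi_t$ drives all the disturbances, whatever the actions:

$$Z^j_{t+1}=(1-4^{-j})Z^j_t+\xi_{t+1}\mathbf 1\{|Z^j_t|\le2^{j+1}\}.$$

Let $\alpha=1/100$ and $Y=\alpha\sum_j4^{-j}Z^j$, so that $|Y|\le3\alpha$.

**Actions.** Put $f(q)=\frac34-\frac12(q-\frac34)^2$.

- The two *work* actions have cost $q+Y$ and reward $f(q)+f'(q)Y$. They send $(q,u)$ to $(q\pm u,u/2)$.
- The *idle* action has no cost and resets $(q,u)$ to $(1/2,1/8)$. Its reward is $1/2$ if $u=1/8$, and zero otherwise.

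**Intuition.** Over $k$ steps, only $O(\sqrt k)$ of the total disturbance is predictable. This is too little to pay for a reset, so the span stays bounded. Yet each sign eventually changes the total cost by about $\log H$. Compensating for these changes costs $\log^2H$ at each scale of the remaining horizon.

## 6 Discussion

**Sure constraints.** Ross and Varadarajan (1989) study sample-path constraints on long-run averages in finite MDPs. Sootla et al. (2022) and Castellano et al. (2022) enforce sure budgets by adding the remaining budget to the state, as we do. Brahmanage and Kumar (2026) use budget-conditioned reachability in offline learning. Haase and Kiefer (2015) and McMahan and Zhu (2024) study computational questions. Brantley et al. (2020) give square-root regret bounds for tabular learning with hard knapsack constraints. Our question is how far the sure optimum lies below the BMDP optimum.

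**Independent arrivals.** The closest quantitative results concern online resource allocation. Lueker (1998) obtains a logarithmic loss for the online knapsack problem. Jasin and Kumar (2012) and Balseiro et al. (2024) obtain bounded or logarithmic losses under non-degeneracy or local regularity. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Jiang et al. (2025) handle degeneracy against tighter benchmarks, under finite-support or density assumptions. Where they apply, these bounds are smaller than ours. We know of no earlier polylogarithmic bound for general controlled dynamics of bounded span. Theorem 2 shows that the familiar $\log H$ rate fails in that class.

**Borrowed tools.**

- Sustaining a smooth set of promised payoffs comes from repeated games (Fudenberg et al., 1994), where Hörner and Takahashi (2016) study convergence rates.
- The functions $\Psi_k$ follow the entropic barrier of Bubeck and Eldan (2015).
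- Proposition 4(a) adapts the martingale approximations of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005).
- Proposition 3 uses Perron's method (Ishii, 1987).
- Producing long memory by aggregating autoregressions goes back to Granger (1980).

The new step is to bound the cost fluctuations by a Hessian in the multiplier, which turns the loss into a divergence.

**Limitations.** Sharpness concerns the dependence on $H$, and the hard environment has an infinite-dimensional state. We have not optimised the dependence on $d$, $D$ or $\zeta$. The potential is defined on a $d$-dimensional set whatever the state space, but we do not analyse the time needed to compute it.

## 7 Conclusion

With a cost-free action and bounded Lagrangian span, a budget can be enforced on every run at a small average price. On returns of scale $H$, the worst-case average price has order $\log^2H$ with discounting and $\log^3H$ with a finite horizon. A policy achieving it switches among unconstrained policies according to the budget that it has left.

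## Appendix A. Proofs of the Main Results

### A.1 Proposition 1 and a basic estimate

The sequence $\sup_sV_{\lambda,t}$ is subadditive in $t$, and $\inf_sV_{\lambda,t}$ is superadditive. Their difference is bounded. After division by $t$ they therefore have a common limit $\Lambda(\lambda)$, and

$$\inf_sV_{\lambda,t}\le t\Lambda(\lambda)\le\sup_sV_{\lambda,t}.$$

Each function $\lambda\mapsto V_{\lambda,t}(s)/t$ is supported by the mean cost of an optimal policy, so $\Lambda\in\mathcal C$. Clearly $\Lambda\le1$, and idling gives $\Lambda\ge0$.

Take $h_{\lambda,t}=V_{\lambda,t}-t\Lambda(\lambda)$ and the greedy decision rules. Then $|h_{\lambda,t}|\le D(1+L)\le B$, and the Bellman recursion gives Definition 1 with $\varepsilon=0$. ∎

Now fix any $(B,\varepsilon)$-solution. Let $\mathcal F_u$ be the history up to $s_u$, and let $\tau$ be a stopping time with $u<\tau\le m$. Under any policy, for every $\mu\in\mathcal L$,

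$$\mathbb E\Big[\sum_{t=u}^{\tau-1}\gamma^{t-u}\big(r_t-\mu\cdot c_t-\Lambda(\mu)-\varepsilon\big)\,\Big|\,\mathcal F_u\Big]\le2B.\tag{3}$$

Under $a_t=\pi_{\lambda,m-t}(s_t)$,

$$\mathbb E\Big[\sum_{t=u}^{\tau-1}\gamma^{t-u}\big(r_t-\lambda\cdot c_t-\Lambda(\lambda)+\varepsilon\big)\,\Big|\,\mathcal F_u\Big]\ge-2B.\tag{4}$$

Indeed, Definition 1 compares each sum in expectation with $\sum_t\gamma^{t-u}(k_t-k_{t+1})$, where $k_t$ is $h_{\mu,m-t}(s_t)$ or $h_{\lambda,m-t}(s_t)$ respectively. This last sum equals $k_u$ minus a convex combination of $k_{u+1},\ldots,k_\tau$.

Applying (3) to the whole return and minimising over $\mu$ gives

$$V^{\rm exp}(s,x)\le H(F(x)+\varepsilon)+2B.\tag{5}$$

### A.2 Lemma 2

**(a)** Let $Y$ have density $\rho\propto e^{-k\delta_\lambda}$ on $X$, with mean $\bar y$. Put $b=k\delta_\lambda(y)$, $t=1/(d+1+b)$ and $Y'=(1-t)Y+ty$.

Since $\delta_\lambda$ is convex and nonnegative, $\rho((1-t)v+ty)\ge e^{-tb}\rho(v)$ for $v\in X$. The density of $Y'$ is therefore at most $(1-t)^{-d}e^{tb}\rho\le e\rho$. For every $\theta$,

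$$t^2\big(\theta\cdot(y-\bar y)\big)^2=\big(\theta\cdot(\mathbb EY'-\bar y)\big)^2\le\mathbb E\big(\theta\cdot(Y'-\bar y)\big)^2\le\frac ek\|\theta\|_{S_k}^2.$$

Hence $\|y-\bar y\|_{S_k^{-1}}\le2(d+1+b)/\sqrt k$. Apply this to $y$ and $y'$, and use $d+1\le B$.

**(b)** We use two published facts.

- A centred real log-concave variable satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan, 2015).
- If a smooth convex function $\phi$ satisfies $|\phi'''|\le2(\phi'')^{3/2}$ along every line, then $\nabla^2\phi(\lambda+\theta)\succeq(1-\varrho)^2\nabla^2\phi(\lambda)$ whenever $\varrho=\|\theta\|_{\nabla^2\phi(\lambda)}<1$ (Nesterov and Nemirovskii, 1994).

The second and third derivatives of $\phi=k\Psi_k$ in direction $\theta$ are the second and third central moments of the log-concave variable $-k\theta\cdot Y$. Both facts therefore apply, with $\varrho=\sqrt k\|\theta\|_{S_k}\le1/2$. ∎

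### A.3 Proposition 3

Write $g_0=64(BL/n+\varepsilon)$. Since $n\ge AJ\ge128BL$ and $\varepsilon\le1/128$, we have $g_0\le1$.

**Existence.** The function $\frac An(\Psi-\Psi(0))-1$ has gradient in $-X$ and takes values in $[-1-2L,-1]$ on $\mathcal L$. Its slack lies in $[1,2B]$, so it is admissible.

The admissible set is convex because $1/g$ is convex in $g$. It grows with $n$. It is bounded, equi-Lipschitz and closed under uniform limits, hence compact.

It is also closed under maxima. Only condition 3 needs checking, and only near a point of a segment where the two functions agree. The right side of that condition is continuous. Near such a point, both second derivatives are therefore at least its value at the point, minus an arbitrarily small constant. A maximum preserves a common constant lower bound on second derivatives. As the condition is local, the claim follows.

A maximiser of $\int_{\mathcal L}w$ is thus the pointwise largest element. Call it $w$, and write $U=U_w$ and $g=g_w$.

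**A pointwise bound.** Condition 3 makes $w$ strongly convex. Hence $\nabla U$ is Lipschitz and equals the minimiser in the definition of $U$. Let $x\in[\zeta,1]^d$ be a point where $\nabla U$ is differentiable, and put $\lambda=\nabla U(x)$ and $M=-\nabla^2U(x)\succeq0$. We claim that

$$F(x)-U(x)\le g_0+\frac{2A}n\operatorname{tr}\big(\nabla^2\Psi(\lambda)M\big).\tag{6}$$

Suppose not. Since $g(\lambda)\ge F(x)-U(x)$, we have $g(\lambda)>g_0$. We can also choose $M'\succ M$ with $2A\operatorname{tr}(\nabla^2\Psi(\lambda)M')<ng(\lambda)$, which implies

$$\tfrac12M'^{-1}\succ\frac A{ng(\lambda)}\nabla^2\Psi(\lambda).\tag{7}$$

Condition 2 is not tight at $\lambda$ either. If $\lambda=Le_i$ and $w(\lambda)=-1$, then $U(x)=Lx_i-1\ge1\ge F(x)$, and (6) would hold.

For small $z$, we have $U(x+z)\ge U(x)+\lambda\cdot z-\frac12z^\top M'z$. Insert $z=-M'^{-1}\theta$ into the inequality $w(\lambda+\theta)\ge U(x+z)-(\lambda+\theta)\cdot(x+z)$. For small $\theta$ with $\lambda+\theta\in\mathcal L$, this gives

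$$w(\lambda+\theta)\ge w(\lambda)-\theta\cdot x+\tfrac12\theta^\top M'^{-1}\theta.\tag{8}$$

Consider

$$\varphi(\lambda+\theta)=w(\lambda)-\theta\cdot x+\tfrac14\theta^\top M'^{-1}\theta+\eta.$$

Choose a small ball around $\lambda$, and then a small $\eta>0$. On the part of the ball in $\mathcal L$, the function $\varphi$ has slack above $g_0$, satisfies condition 2, and satisfies condition 3 by (7). Its gradient lies in $-X$ because $x$ is interior to $X$. By (8), $\varphi<w$ near the boundary sphere.

Replacing $w$ by $\max(w,\varphi)$ in the ball therefore preserves all three conditions. The new function belongs to $\mathcal C$, since local subgradients of a convex function are global. It exceeds $w$ at $\lambda$, a contradiction. This proves (6).

**Averaging.** The field $x\mapsto-\nabla\Psi(\nabla U(x))$ is Lipschitz and takes values in $[0,2J]^d$. Almost everywhere, its divergence is the nonnegative trace in (6). Integrating each partial derivative along its own coordinate bounds the average divergence on a cube of side $\ell$ by $2dJ/\ell$. Multiplying (6) by $n$ finishes the proof. ∎

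### A.4 Proposition 4

**(a) Predicted costs.** For a dyadic block $I\subseteq[0,m)$ of length $k$ starting at $u$, define

$$Z_I=\mathbb E\Big[\sum_{t\in I}\gamma^t(c_t-\bar c_t)\,\Big|\,\mathcal F_u\Big]=\gamma^u\Gamma(y-\bar y).$$

Here $\Gamma=\sum_{t<k}\gamma^t\le k$, the vector $y\in X$ is the predicted weighted average cost, and $\bar y$ is the weighted average planned cost. Let $v$ be the predicted weighted average reward. By (2), (3) and (4),

$$\Gamma v\le\Gamma(\Lambda(\mu)+\mu\cdot y)+3B\quad\text{for all }\mu\in\mathcal L,\qquad \Gamma v\ge\Gamma(\Lambda(\lambda)+\lambda\cdot y)-3B.$$

Thus $\Gamma\delta_\lambda(y)\le6B$. By convexity, $k\delta_\lambda(\bar y)\le mg\le64B$. Lemma 2(a) now gives

$$\|Z_I\|_{S_k^{-1}}\le2\sqrt k\,(2B+6B+64B)=K\sqrt k.$$

In the rest of part (a), write $\|\cdot\|$ for $\|\cdot\|_{\Sigma^{-1}}$. Put $\omega_k=\operatorname{tr}(\Sigma^{-1}S_k)$, so that $\sum_k\omega_k=d$. Then $\|Z_I\|\le K\sqrt{k\omega_k}$.

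**Fluctuations.** If $I$ has halves $I^-$ and $I^+$, set

$$\eta_I=Z_{I^-}+Z_{I^+}-Z_I=Z_{I^+}-\mathbb E[Z_{I^+}\mid\mathcal F_{\min I}].$$

For blocks of length $2k$, these are martingale differences with $\mathbb E\|\eta_I\|^2\le K^2k\omega_k$. There are $m/(2k)$ of them. By Doob's inequality, the largest norm of their partial sums has expectation at most $K\sqrt{2m\omega_k}$.

Actions are deterministic given the state, so $Z_{\{t\}}=\gamma^t(c_t-\bar c_t)$. Split $[0,t)$ into maximal dyadic blocks, which have distinct lengths. By telescoping, $N_t$ is the sum of $Z_I$ over these blocks, plus the sum of $\eta_I$ over all non-singleton dyadic blocks inside $[0,t)$. At each length, the latter is a partial sum of the martingale above. Therefore

$$\mathbb E\max_{t\le m}\|N_t\|\le(1+\sqrt2)K\sqrt m\sum_k\sqrt{\omega_k}\le3K\sqrt{dJm}.$$

Markov's inequality gives $\mathbb P(\tau=m)\ge1/2$. Since $\Sigma\succeq S_1$, each increment of $N_t$ has norm at most $K$. This gives the bound on $\|N_\tau\|$.

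**(b)** Let $\varrho=1/(2\sqrt m)$, and take $\lambda+\theta\in\mathcal L$ with $\|\theta\|_\Sigma\le\varrho$. Because $\Lambda\in\mathcal C$,

$$\Lambda(\lambda+\theta)=\Lambda(\lambda)+\max_{y\in X}\,[-\theta\cdot y-\delta_\lambda(y)].$$

Also $w(\lambda+\theta)\ge w(\lambda)-\theta\cdot x$. Lemma 2(a) with $k=m$, together with (1), yields

$$g_w(\lambda+\theta)\le g+\max_{y\in X}\,[\theta\cdot(x-y)-\delta_\lambda(y)]\le2g+\frac{2B}m\le\frac Km.$$

Lemma 2(b) gives $\nabla^2\Psi(\lambda+\theta)\succeq\Sigma/4$. By condition 3, $\nabla^2w\succeq\kappa\Sigma$ throughout this ball, where $\kappa=Am/(4nK)$.

The convex function $G(\theta)=w(\lambda+\theta)-w(\lambda)+\theta\cdot x$ has its minimum, zero, at $\theta=0$. Hence

$$G(\theta)\ge\tfrac\kappa2\|\theta\|_\Sigma\min(\|\theta\|_\Sigma,\varrho)\qquad\text{whenever }\lambda+\theta\in\mathcal L.$$

The choice of $A$ ensures $\|z\|_{\Sigma^{-1}}\le\kappa\varrho/2$. Consequently

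$$U_w(x+z)-w(\lambda)-\lambda\cdot(x+z)=\min_\theta\,[G(\theta)+\theta\cdot z]\ge-\frac{\|z\|^2_{\Sigma^{-1}}}{2\kappa}\ge-\frac{392K^3dJ}{An}=-\frac Bn.\qquad∎$$

### A.5 Theorems 3 and 1

Take $J=\lfloor\log_2H\rfloor+1$, and note that $AJ=O(dB^2J^2)$. Idling loses at most $H$, so we may assume $\varepsilon\le1/128$.

**Discounted criterion.** If $H<AJ$, idle and take $\mathcal E=AJ$. Otherwise run Algorithm 1, and write $U=U_w$.

*The budget is respected.* Condition 2 gives $U(x)\le Lx_i-1$ for every $i$. A phase therefore starts only when all $x_i>1/L$. By (2), it uses at most $m/H\le1/L$ of each coordinate. Thus $x$ stays nonnegative, and $G_c\le Hx$ for the initial $x$ on every run.

*The reward is large.* Capping $x$ does not change $U(x)$. Indeed, $w$ is 2-Lipschitz, so a minimiser may be taken with $\mu_i=0$ wherever $x_i\ge2$.

Consider a phase started at $x\in X$, and put $\Gamma_\tau=\sum_{t<\tau}\gamma^t$. The final budget $x'$ satisfies

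$$x'-x=-\gamma^{-\tau}N_\tau/H,\qquad\gamma^\tau\ge1-m/H\ge\tfrac12.$$

Proposition 4 applies with $z=x'-x$ and gives

$$H\gamma^\tau U(x')\ge HU(x)-\Gamma_\tau w(\lambda)-\sum_{t<\tau}\gamma^t\lambda\cdot c_t-B.$$

Adding the rewards and using (2) and (4),

$$\mathbb E\Big[\sum_{t<\tau}\gamma^tr_t+H\gamma^\tau U(x')\Big]-HU(x)\ge g\,\mathbb E\Gamma_\tau-4B\ge\frac{mg}4-4B\ge0.$$

When $U(x)\le0$, idling also earns at least $HU(x)$. Each phase lasts at least one step and $U$ is bounded on $X$, so iterating gives $\mathbb EG_r\ge HU(x)$. By (5) and Proposition 3, we can take $\mathcal E=2B+E_H$.

**Finite horizon.** Let $j_0$ be the least integer with $2^{j_0}\ge AJ$. If $H<2^{j_0+1}$, idle. Otherwise define

$$v_{j_0}=w_{2^{j_0}},\qquad v_j=\tfrac14v_{j-1}+\tfrac34w_{2^j}\quad(j_0<j<J).$$

By Proposition 3, $v_j$ is $2^j$-admissible and

$$\tfrac14g_{v_{j-1}}\le g_{v_j}\le g_{v_{j-1}}.\tag{9}$$

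For $1\le u\le H$, put $v_{(u)}=v_{\max(j_0,\lfloor\log_2u\rfloor)}$. Define

$$W_t=\sum_{u=1}^tv_{(u)},\qquad\Phi_t(\beta)=\min_{\mu\in\mathcal L}\,[W_t(\mu)+\mu\cdot\beta].$$

*The policy.* Suppose that $t$ steps and total budget $\beta$ remain. If $t<2^{j_0+1}$ or $\Phi_t(\beta)\le0$, idle until the end. Otherwise let $\lambda$ be the minimiser in $\Phi_t(\beta)$.

Every $v\in\mathcal C$ extends to $\mathbb R^d$ as $\mu\mapsto\max_{x\in X}[U_v(x)-\mu\cdot x]$, with subgradients in $-X$. The optimality condition and the subdifferential sum rule therefore give

$$\beta=\nu+\sum_{u=1}^tx_u,$$

where $x_u\in X$ supports $v_{(u)}$ at $\lambda$, and $\nu\cdot(\mu-\lambda)\ge0$ for all $\mu\in\mathcal L$. These decompositions form a compact-valued correspondence with closed graph, so one can be chosen measurably.

Let $j=\lfloor\log_2t\rfloor$. Run a phase with $w=v_{j-1}$, $n=2^{j-1}$ and $\bar c_i=x_{t-i}$. Since $m\le n/2$, each index $t-i$ with $i<m$ carries $v_{j-1}$ or $v_j$. By (9), its slack at $\lambda$ lies in $[g/4,g]$. By (1), the planned costs meet the requirement of Section 3.4.

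*The budget is respected.* Condition 2 gives $\Phi_t(\beta)\le L\beta_i-t$. A phase thus starts only when all $\beta_i>t/L\ge m$.

*The reward is large.* After the phase, the budget is $\beta'=\nu+\sum_{u\le t-\tau}x_u-N_\tau$. At least $n/2$ of the remaining indices carry $v_{j-1}$. Add $z=-2N_\tau/n$ to $n/2$ of the corresponding vectors $x_u$. The minimum of a sum is at least the sum of the minima, so Proposition 4 gives

$$\Phi_{t-\tau}(\beta')\ge W_{t-\tau}(\lambda)+\lambda\cdot\beta'-B.$$

With (2) and (4),

$$\mathbb E\Big[\sum_{i<\tau}r_i+\Phi_{t-\tau}(\beta')\Big]-\Phi_t(\beta)\ge\frac g4\,\mathbb E\tau-4B\ge\frac{mg}8-4B\ge0.$$

Since $\Phi_t\le W_t(0)\le t$, the potential is at most $2^{j_0+1}$ when the final idling starts. Hence $\mathbb EG_r\ge\Phi_H(Hx)-2^{j_0+1}$.

Expand $W_H=\sum_jt_jw_{2^j}$, where $t_j\ge0$ and $\sum_jt_j=H$. The function $v_i$ occurs at most $2^{i+1}$ times, and it contains $w_{2^j}$ with weight at most $4^{j-i}$ for $i\ge j$. Thus $t_j\le2^{j+2}$. Since $\Phi_H(Hx)\ge\sum_jt_jU_{w_{2^j}}(x)$, inequality (5) lets us take

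$$\mathcal E=\mathcal E_J:=2B+2^{j_0+1}+4\sum_{j_0\le j<J}E_{2^j}.$$

This choice also covers the case $H<2^{j_0+1}$. By Proposition 3, its average is $O(d^2B^2J^3/\ell)$. Theorem 3 follows.

**Theorem 1.** The average bound follows from Proposition 1 and Theorem 3. For the last claim, note that $\mathcal E_J$ bounds $\Delta_H$ simultaneously for all integers $H<2^J$. The series $\sum_{i\ge1}\mathcal E_{2^i}/(8^ii^2)$ is integrable on $[\zeta,1]^d$, so it is finite almost everywhere. Take the least $i$ with $H<2^{2^i}$, and then let $\zeta$ tend to zero along a sequence. ∎

### A.6 Corollary 4

Put $\hat V_\lambda=\max_a\hat Q_\lambda$, $h_{\lambda,t}=\hat V_\lambda-\sup_s\hat V_\lambda$ and $\hat\Lambda(\lambda)=\sup_s\hat V_\lambda/H$. With the greedy rules, the inequalities of Definition 1 hold with error $\varepsilon'=\eta+B/H$. Summing them over time shows that $\hat\Lambda$ is within $\varepsilon'$ of the exact gain $\Lambda^*$ of Proposition 1.

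Let $\Lambda$ be the positive part of the largest minorant of $\min(\hat\Lambda,1)$ in $\mathcal C$. Since $\Lambda^*-\varepsilon'$ is such a minorant, $|\Lambda-\Lambda^*|\le\varepsilon'$. Replacing $\hat\Lambda$ by $\Lambda$ gives a $(B,3\varepsilon')$-solution. ∎

### A.7 Theorem 2

**Step 1: the disturbance cannot be exploited.** For $\lambda\in[0,1/2]$, put

$$q_\lambda=\tfrac34-\lambda,\qquad\Lambda=f(q_\lambda)-\lambda q_\lambda=\tfrac34-\tfrac34\lambda+\tfrac12\lambda^2\ge\tfrac12,\qquad z_t=q_t-q_\lambda.$$

At a work step, $\Lambda-r_t+\lambda c_t=\frac12z_t^2+z_tY_t$.

Fix any policy and initial state. Consider a maximal run of work steps within the first $n$ steps. Let $\sigma$ be its first time with $|z_\sigma|>4u_\sigma$, if there is one. The step sizes in the run sum to at most $1/4$. The steps before $\sigma$, or all steps if there is no $\sigma$, therefore contribute at most $3\alpha$ to $\sum|z_tY_t|$.

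From $\sigma$ onwards, the total variation of $z_t$ in the run is at most $2u_\sigma\le|z_\sigma|/2$. Split $Y_t$ into two parts.

- The indices with $2^j>1/|z_\sigma|$ contribute at most $6\alpha|z_\sigma|\le12\alpha|z_t|$ in absolute value. Their contribution to $z_tY_t$ is at least $-z_t^2/4$.
- Let $R_t$ be the sum of $Z_t^j$ over the other indices, so that $|R_t|\le6/|z_\sigma|$. Their contribution to $z_tY_t$ is $\alpha z_t(R_t-R_{t+1})$, plus $\xi_{t+1}$ times a bounded predictable factor. Summation by parts gives $|\sum_tz_t(R_t-R_{t+1})|\le3|z_\sigma|\cdot6/|z_\sigma|=18$.

Up to martingale differences, the run thus loses at least $\frac14\sum z_t^2-21\alpha$, and $21\alpha<1/4$. Every run except possibly the last is followed by an idle step whose reward is zero instead of $1/2$. This pays for the term $21\alpha$. Taking expectations,

$$\mathbb E\sum_{t<n}(\Lambda-r_t+\lambda c_t)\ge\mathbb E\sum_{t<n}\Big[\tfrac14z_t^2\,\mathbf 1_{\rm work}+(\Lambda-\tfrac12)\mathbf 1_{\rm idle}\Big]-\tfrac14.\tag{10}$$

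The same inequality holds for discounted sums, which are mixtures of partial sums.

**Step 2: the span is bounded.** By (10), $V_{\lambda,n}\le n\Lambda+1/4$. Conversely, idle once and then always step towards $q_\lambda$. During this bisection, $|z_t|\le2u_t$ and $\sum|z_t|\le1/2$. This gives $V_{\lambda,n}\ge n\Lambda-1$.

For $\lambda\ge1/2$, idling and monotonicity in $\lambda$ give $(n-1)/2\le V_{\lambda,n}\le n/2+1/4$. Assumption 2 therefore holds with $D=2$.

**Step 3: the two values.** Start from $q=1/2$, $u=1/8$ and $Z=0$. Fix $x\in[3/8,5/8]$ and take $\lambda=3/4-x$. Then

$$\lambda\ge\tfrac18,\qquad\Lambda-\tfrac12\ge\tfrac1{32},\qquad\Lambda+\lambda x=f(x).$$

Bisection towards $x$ makes $q_t$ deterministic, and $\mathbb EY_t=0$. It therefore has $\mathbb EG_c\le Hx+1/2$ and $\mathbb EG_r\ge Hf(x)-1/4$. Idling throughout with probability $2/H$ makes it feasible in expectation. Hence $V^{\rm exp}\ge Hf(x)-3$ for $H\ge2$.

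Now take any policy with $G_c\le Hx$ almost surely, and put $y_t=c_t-x-Y_t$. At work steps $y_t=z_t$, and at idle steps $|y_t|\le1$. The unused budget is $Hx-G_c=|\sum_t\gamma^t(Y_t+y_t)|$. By (10),

$$Hf(x)-\mathbb EG_r\ge\frac{\mathcal I}{32}-\frac14,\qquad\text{where}\quad\mathcal I=\mathbb E\sum_{t<T}\gamma^ty_t^2+\mathbb E\Big|\sum_{t<T}\gamma^t(Y_t+y_t)\Big|.\tag{11}$$

**Step 4: a martingale multiplier.** For integers $1\le i<H$, define

$$H_i=\sum_{i\le t<T}\gamma^{t-i},\qquad n_i=\lfloor\log_4H_i\rfloor,\qquad b_i=\frac{\alpha n_i}{2H_i},$$

and set $b_i=0$ for $i\ge H$. Thus $H_i=H$ with discounting and $H_i=H-i$ with a finite horizon. In both cases $\sum_ib_i^2\le1/16$.

Let $M_t$ be the martingale $\sum_{i\le t}b_i\xi_i$, stopped when its absolute value first exceeds $1/2$. Then $|M_t|\le1$. By Kolmogorov's inequality, it is stopped with probability at most $1/4$.

Multiply the sum inside the absolute value in (11) by the final value of $M$, and condition each term on the history up to $a_t$. Since $y^2+My\ge-M^2/4$,

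$$\mathcal I\ge\sum_{t<T}\gamma^t\,\mathbb E\big[M_tY_t-\tfrac14M_t^2\big].\tag{12}$$

The right side does not depend on the policy. To evaluate it, write

$$Z_t^j=\sum_{i=1}^t(1-4^{-j})^{t-i}\,\xi_i\,\mathbf 1\{|Z^j_{i-1}|\le2^{j+1}\}.$$

Hence $\mathbb E(Z_t^j)^2\le4^j$, and each indicator vanishes with probability at most $1/4$. With probability at least $1/2$, the indicator equals one and $M$ has not stopped before time $i$. Orthogonality of martingale differences gives

$$\mathbb E[M_tY_t]\ge\frac\alpha2\sum_{i\le t}b_i\sum_{j\ge1}4^{-j}(1-4^{-j})^{t-i},\qquad\mathbb EM_t^2\le\sum_{i\le t}b_i^2.$$

For $j\le n_i$, under either criterion,

$$\sum_{i\le t<T}\gamma^{t-i}\,4^{-j}(1-4^{-j})^{t-i}\ge\tfrac12.$$

Substituting into (12),

$$\mathcal I\ge\frac14\sum_{1\le i<H}\gamma^i\big(\alpha b_in_i-b_i^2H_i\big)=\frac{\alpha^2}{16}\sum_{1\le i<H}\gamma^i\,\frac{n_i^2}{H_i}.$$

With discounting, the last sum has order $\log^2H$. With a finite horizon, it equals $\sum_{k=1}^{H-1}\lfloor\log_4k\rfloor^2/k$, which has order $\log^3H$. Combining this with (11) and $V^{\rm exp}\ge Hf(x)-3$ proves the theorem. ∎
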